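\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\dng}[1]{{\sim}#1}
\newcommand{\vt}{\mathbf{t}}
\newcommand{\vf}{\mathbf{f}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathcal{C}}
\DeclareMathOperator{\dg}{dg}
\DeclareMathOperator{\ig}{ig}
\DeclareMathOperator{\rhs}{rhs}
\DeclareMathOperator{\astg}{astg}
\DeclareMathOperator{\reg}{reg}
\DeclareMathOperator{\att}{att}
\DeclareMathOperator{\pr}{pr}

\title{Average-Case Feedback Bounds for Regular Models\\ and Asynchronous Attractors}
\author{Claude}
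\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A finite ground normal logic program with a positive feedback vertex set $U$ of size $k$ can have $2^k$ regular models, and a Boolean network can have as many asynchronous attractors.
In this paper, we keep the $k$ definitions of the atoms of $U$, which are arbitrary, and reassign them to these atoms by a uniformly random permutation.
We prove three main results:
1) the average number of regular models is at most $k+1$, and this bound is attained;
2) the average number of asynchronous attractors is at most $(k+1)^2$, and at most $k+1$ if each reassigned function is also negated independently with probability $1/2$;
3) without these negations, the average number of attractors can be $\Omega(k^{5/4}/\log k)$.
The upper bounds extend to permutations within the blocks of any partition of $U$.
It follows that every random Boolean network with $n$ independent and identically distributed functions has at most $(n+1)^2$ asynchronous attractors in expectation.
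For Kauffman networks with self-inputs allowed, the bound is $n+1$ for every connectivity and every bias.

\medskip\noindent
\textbf{\textit{Keywords:}} logic programming, regular model, Boolean network, Kauffman network, asynchronous attractor, feedback vertex set, model counting
\end{abstract}

\section{Introduction}

The positive cycles of a dependency graph are the source of choice in a normal logic program.
You and Yuan~\cite{YY94} related their absence to the unicity of the regular model.
Trinh, Benhamou, Soliman and Fages~\cite{TBSF24} made this relation quantitative.
They showed that if $k$ atoms meet all positive cycles of a finite ground program, then it has at most $3^k$ regular models, and at most $2^k$ if it is tight.
They conjectured that $2^k$ holds in general, and developed the theory further in~\cite{TBSF25}.
Their method is to encode a program as a Boolean Network (BN), for which $2^k$ bounds the number of fixed points~\cite{Aracena08} and of asynchronous attractors~\cite{Richard09}.
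Finer bounds are known for special classes, such as monotone~\cite{ARS17} and AND-NOT networks~\cite{TPRPA25}.

All these bounds describe the worst case, and the size of a feedback vertex set can be proportional to the number of atoms.
The number of models or attractors that one should expect has been studied separately, for particular random ensembles.
Wang, Wen and Mu~\cite{WWM15} computed the limit of the expected number of stable models for a family of sparse random programs.
For BNs the question goes back to Kauffman~\cite{Kauffman69}.
Under synchronous update, the mean number of attractors of his critical two-input networks is superpolynomial~\cite{ST03}.
Under asynchronous update, Greil and Drossel~\cite{GD05} gave scaling arguments for a power law in the same ensemble, with an upper estimate of about $n^{\ln 4}$, and Rozum et al.~\cite{Rozum21} measured the exponent $0.12\pm0.05$.
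Moments of the number of fixed points are known in several sparse ensembles~\cite{MTBD26}.
These are computed by summing over all candidate states.
An asynchronous attractor, however, may be a complicated set of exponentially many states, and we know of no published proof of a polynomial bound in the chaotic phase at fixed connectivity.

In this paper, we show that the feedback bound has an average-case form that holds for every finite ground program and every BN.
Let $U$ be a positive feedback vertex set, partitioned into blocks of sizes $k_1,\dots,k_r$.
A \emph{shuffle} permutes the heads of the rules within each block and leaves all bodies unchanged.
For a BN, it permutes the functions of the variables of each block.
Our main results are the following.
\begin{enumerate}
\item The average number of regular models over all shuffles is at most $\prod_c(k_c+1)$, and this is attained for all block sizes (Theorem~\ref{th:regular}).
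With singleton blocks this is the bound $2^k$ conjectured in~\cite{TBSF24}.
With one block it is $k+1$.
\item The average number of asynchronous attractors is at most $\prod_c(k_c+1)^2$.
It is at most $\prod_c(k_c+1)$ if the shuffled functions are also negated at random (Theorem~\ref{th:attractors}).
\item With one block and no negations, the average number of attractors can be $\Omega(k^{5/4}/\log k)$ (Theorem~\ref{th:lower}).
Hence the first result cannot be obtained by counting attractors.
\end{enumerate}

Nothing is assumed about the size or the form of the definitions.
The results therefore apply to every random program or BN whose distribution is invariant under shuffles.
In particular, a Kauffman network on $n$ variables with self-inputs allowed has at most $n+1$ asynchronous attractors in expectation, whether it is frozen, critical or chaotic (Corollary~\ref{cor:kauffman}).

The proof of the first result encodes a model by a chain of sets, and counts these chains in the manner of Lubell's proof of Sperner's theorem~\cite{Lubell66}.
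The proof of the second splits attractors along one variable at a time, as in the proof of the worst-case bound~\cite{Richard09}.
Its new ingredient is an exchange property of attractors (Lemma~\ref{lem:exchange}), which yields a weighted count of attractors that does not increase on average.

Section~\ref{sec:prelim} fixes the notation and Section~\ref{sec:shuffles} defines shuffles.
Section~\ref{sec:results} contains the main results and their consequences for random ensembles.
Section~\ref{sec:conclusion} lists the questions that remain.

\section{Preliminaries}\label{sec:prelim}

We write $\B=\{0,1\}$ and $\T=\{\vt,\vf,\vu\}$, and $\oplus$ denotes addition modulo~2.
Cycles are directed and simple.
A cycle of a signed graph is \emph{positive} if it has an even number of negative arcs, and \emph{negative} otherwise.
A \emph{positive feedback vertex set} is a set of vertices meeting every positive cycle.
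The set of all vertices is always one.

\subsection{Normal logic programs}

A \emph{program} $P$ over a finite set $V$ of ground atoms is a finite set of rules
\[p\leftarrow p_1,\dots,p_m,\dng{q_1},\dots,\dng{q_j}.\]
Such a rule contributes positive arcs $p_i\to p$ and negative arcs $q_i\to p$ to the \emph{dependency graph} $\dg(P)$.
The \emph{definition} $\rhs(p)$ of $p$ is the disjunction of the bodies of the rules with head $p$.
It is false if there is no such rule.

A \emph{3-valued interpretation} is an element $I$ of $\T^V$.
The value $I(\varphi)$ of a formula is given by Kleene's logic: conjunction and disjunction are the minimum and maximum for $\vf<\vu<\vt$, and negation exchanges $\vt$ and $\vf$.
Let $\gamma(I)$ be the set of 2-valued interpretations that agree with $I$ wherever $I$ is not $\vu$.
The order $\le_s$ is given by $\vt<_s\vu$ and $\vf<_s\vu$, and is extended componentwise.
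Thus $I\le_s J$ iff $\gamma(I)\subseteq\gamma(J)$, and in that case $I(\varphi)\le_s J(\varphi)$.
For interpretations, the words \emph{monotone} and \emph{minimal} always refer to $\le_s$.

A \emph{supported partial model} is an $I$ with $I(p)=I(\rhs(p))$ for all $p\in V$.
A \emph{stable partial model}~\cite{Prz90} is an $I$ that equals the least 3-valued model, for the order $\vf<\vu<\vt$, of the program obtained by replacing each negative literal by its value under $I$.
Every stable partial model is a supported partial model.
A \emph{regular model} is a minimal stable partial model, and $\reg(P)$ denotes the number of regular models.

For a 2-valued interpretation $x$, let $F_P(x)$ be the least model of the Gelfond--Lifschitz reduct of $P$ by $x$.
A \emph{stable trap space} is an $I$ such that $F_P$ maps $\gamma(I)$ into itself.

\subsection{Boolean networks}

A BN on a finite set $V$ of variables is a family $f=(f_v)_{v\in V}$ of functions $f_v\colon\B^V\to\B$.
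Its \emph{influence graph} $\ig(f)$ has a positive (resp.\ negative) arc $w\to v$ if raising $x_w$ from 0 to 1 raises (resp.\ lowers) $f_v(x)$ for some values of the other variables.
A variable $v$ is \emph{unstable} in the state $x$ if $f_v(x)\ne x_v$.
The \emph{asynchronous state transition graph} $\astg(f)$ has an arc from $x$ to each state obtained by flipping one unstable variable.

A set of states is \emph{closed} if no arc leaves it.
An \emph{attractor} is a non-empty set that is closed and strongly connected.
Distinct attractors are disjoint, and every non-empty closed set contains an attractor.
We write $\att(f)$ for the number of attractors of $\astg(f)$.
A \emph{trap space} is a closed set of the form $\gamma(I)$, where $\vt$ and $\vf$ are read as 1 and 0.
The \emph{encoded BN} of a program is given by $f_v=\rhs(v)$, and its influence graph is a subgraph of the dependency graph~\cite{TBSF24}.

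\section{Shuffles of programs and Boolean networks}\label{sec:shuffles}

Fix a set $U\subseteq V$ of size $k$ and a partition of $U$ into blocks $U_1,\dots,U_r$ of sizes $k_1,\dots,k_r$.
Let $G$ be the group of permutations of $U$ that map each block to itself.

\begin{definition}
Let $\pi\in G$ and $\varepsilon\in\B^U$.
The \emph{shuffle} $P^\pi$ of a program $P$ is the program over $V$ in which each $u\in U$ is the head of the rules $u\leftarrow B$ such that $\pi(u)\leftarrow B$ is in $P$, and of no others.
Rules with heads outside $U$ are unchanged.
The \emph{shuffle} $f^\pi$ and the \emph{signed shuffle} $f^{\pi,\varepsilon}$ of a BN $f$ are given by
\[f^\pi_u=f_{\pi(u)},\qquad f^{\pi,\varepsilon}_u=f_{\pi(u)}\oplus\varepsilon_u\qquad(u\in U),\]
the other functions being unchanged.
\end{definition}

Expectations over $\pi$ and $\varepsilon$ refer to independent uniform choices.
If $f$ encodes $P$, then $f^\pi$ encodes $P^\pi$.
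A shuffle only changes arcs that end in $U$.
So if $U$ is a positive feedback vertex set, it remains one after any shuffle.

\begin{example}\label{ex:choice}
Let $P$ consist of the rules $u\leftarrow\dng{u'}$ and $u'\leftarrow\dng{u}$ for $u\in U$, where the $u'$ are new atoms.
Then $U$ is a positive feedback vertex set and $\reg(P)=2^k$.
In $P^\pi$, the first rule becomes $u\leftarrow\dng{\pi(u)'}$.
The graph $\dg(P^\pi)$ is a disjoint union of cycles of even length with only negative arcs, one for each cycle of $\pi$.
In a stable partial model, each such cycle either is undefined or carries one of its two alternating assignments.
If $\pi$ has $z$ cycles, then $P^\pi$ has $3^z$ stable partial models and $2^z$ regular models.
For one block of size 2, the two shuffles have 4 and 2 regular models.
\end{example}

\section{Average-case results}\label{sec:results}

\subsection{Preparations}

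We use two existing results, one on programs and one on BNs.

\begin{theorem}[\cite{TBSF24}; Theorem 4.9 of~\cite{TSFB26}]\label{th:trap}
The regular models of a program are exactly its minimal stable trap spaces.
\end{theorem}

\begin{theorem}[\cite{RC07}]\label{th:unique}
If $\ig(f)$ has no positive cycle, then $\att(f)=1$.
\end{theorem}

We also use the classical formula for the number $z$ of cycles of a uniform permutation of $\lambda$ points:
\begin{equation}\label{eq:cycles}
\E\,a^{z}=\prod_{i=1}^{\lambda}\Bigl(1+\frac{a-1}{i}\Bigr).
\end{equation}
Its value is $\lambda+1$ for $a=2$ and $\binom{\lambda+2}{2}$ for $a=3$.
For $a=3/2$ it is at least $\sqrt{\lambda+1}$, since $(1+\frac1{2i})^2\ge1+\frac1i$.

The next lemma lets us work with supported partial models without assuming tightness.

\begin{lemma}\label{lem:reg}
For every program $P$, $\reg(P)$ is at most the number of minimal supported partial models of $P$.
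It is also at most $\att(f)$, where $f$ is the encoded BN of $P$.
\end{lemma}
\begin{proof}
A non-empty intersection of two stable trap spaces is a stable trap space.
By Theorem~\ref{th:trap}, the sets $\gamma(I)$ of the regular models $I$ are therefore pairwise disjoint.
Each regular model $I$ is a supported partial model, so there is a minimal supported partial model $I'\le_s I$.
Moreover, $\gamma(I)$ is closed in $\astg(f)$, so it contains an attractor.
By disjointness, distinct regular models give distinct $I'$ and distinct attractors.
\end{proof}

The following lemma is a relative form of the unicity of partial models in the absence of positive cycles~\cite{TBSF25}.

\begin{lemma}\label{lem:extension}
Let $U$ be a positive feedback vertex set of $\dg(P)$.
Every $J\in\T^U$ has exactly one extension $\widehat J\in\T^V$ such that $\widehat J(v)=\widehat J(\rhs(v))$ for all $v\notin U$.
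The map $J\mapsto\widehat J$ is monotone.
\end{lemma}
\begin{proof}
Extend $J$ by $\vu$, and repeatedly replace the value of every $v\notin U$ by the current value of $\rhs(v)$.
This gives a $\le_s$-decreasing sequence.
Its limit $\widehat J$ is the greatest extension of $J$ satisfying the equations, and it is monotone in $J$.

Suppose that $I\ne\widehat J$ is another such extension.
Let $\Delta$ be the set of atoms that are $\vu$ in $\widehat J$ but not in $I$.
Then $\Delta$ is non-empty and disjoint from $U$.
Let $v\in\Delta$.
If $I(v)=\vt$, some rule with head $v$ has a body that is true in $I$, and this body is not true in $\widehat J$.
If $I(v)=\vf$, some rule with head $v$ has a body that is not false in $\widehat J$, and this body is false in $I$.
In both cases the body contains a literal whose atom $w$ is in $\Delta$ and whose value in $I$ is $I(v)$.
The corresponding arc $w\to v$ is negative iff $I(w)\ne I(v)$.
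Choose one such arc for each $v\in\Delta$.
These arcs contain a cycle, and the value of $I$ changes an even number of times along it.
This is a positive cycle avoiding $U$, a contradiction.
\end{proof}

\subsection{Average number of regular models}

Let $g=(g_i)_{i\in U}$ be a family of monotone maps $g_i\colon\T^U\to\T$.
For $\pi\in G$, define $g^\pi\colon\T^U\to\T^U$ by $g^\pi(J)(u)=g_{\pi(u)}(J)$.
The \emph{profile} of a set $X\subseteq U$ is $\pr(X)=(|X\cap U_1|,\dots,|X\cap U_r|)$.
The group $G$ acts termwise on finite sequences $\C$ of subsets of $U$.
Let $o(\C)$ be the size of the orbit of $\C$.
Since $\pi\C$ is uniform on this orbit, for every sequence $\C^*$ we have
\begin{equation}\label{eq:orbit}
\Pr[\pi\C=\C^*]\le 1/o(\C).
\end{equation}

\begin{lemma}\label{lem:chains}
For every profile $\ell$, the expected number of minimal fixed points $J$ of $g^\pi$ with $\pr(J^{-1}(\vt))=\ell$ is at most $1$.
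\end{lemma}
\begin{proof}
For $X\subseteq C\subseteq U$, let $J_{X,C}$ be $\vt$ on $X$, $\vu$ on $C\setminus X$, and $\vf$ outside $C$.
Put
\[T(X,C)=\{i: g_i(J_{X,C})=\vt\},\qquad S(X,C)=\{i: g_i(J_{X,C})\ne\vf\}.\]
By monotonicity, when $C$ grows, $T(X,C)$ shrinks and $S(X,C)$ grows.
Call a chain $\C=(C_0\subseteq C_1\subseteq\dots\subseteq C_k)$ of subsets of $U$ \emph{admissible} if
\[\pr(C_0)=\ell\quad\text{and}\quad \pr(C_{j+1})=\pr(S(C_0,C_j))\ \text{ for }0\le j<k.\]
For such a chain, put
\[\C^*=\bigl(T(C_0,C_k),\,S(C_0,C_0),\,S(C_0,C_1),\dots,S(C_0,C_{k-1})\bigr).\]
None of these definitions depends on $\pi$.

\emph{Encoding a fixed point by a chain.}
Let $J=J_{X,D}$ be a minimal fixed point of $g^\pi$ with $\pr(X)=\ell$.
Since $J$ is fixed, $\pi(X)=T(X,D)$ and $\pi(D)=S(X,D)$.
Hence, for $X\subseteq C\subseteq D$,
\begin{equation}\label{eq:sandwich}
\pi(X)\subseteq T(X,C)\subseteq S(X,C)\subseteq\pi(D).
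\end{equation}
So $C\mapsto\pi^{-1}(S(X,C))$ is an inclusion-preserving map of the interval $[X,D]$ into itself.
Let $C_0=X,C_1,C_2,\dots$ be its iterates from $X$.
They increase, and $C_{k+1}=C_k$.

Let $J'=J_{X,C_k}$, so that $J'\le_s J$.
The interpretation $g^\pi(J')$ is $\vt$ on $X$ by~\eqref{eq:sandwich}, and it is $\vf$ outside $C_k$ because $C_{k+1}=C_k$.
Thus $g^\pi(J')\le_s J'$, and iterating $g^\pi$ gives a fixed point $J''\le_s J'\le_s J$.
The minimality of $J$ forces $J'=J$, that is, $C_k=D$.
Therefore the chain $\C=(C_0,\dots,C_k)$ determines $J$.
It is admissible because $\pi$ preserves profiles, and it satisfies $\pi\C=\C^*$.
By~\eqref{eq:orbit}, the expectation in the statement is at most
\[\sum_{\C\text{ admissible}}1/o(\C).\]

\emph{Counting the chains.}
Order each block linearly, and call a set \emph{initial} if it meets every block in an initial segment.
There is exactly one initial set of each profile.
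The orbit of a chain contains exactly one chain of initial sets.
So for a uniform $\tau\in G$, the probability that all terms of $\tau\C$ are initial is $1/o(\C)$.

For a given $\tau$, this happens for at most one admissible chain.
Indeed, $\tau(C_0)$ must be the initial set of profile $\ell$, which determines $C_0$.
Once $C_0$ and $C_j$ are known, so is the profile of $C_{j+1}$, which determines $C_{j+1}$ in the same way.
The sum above is thus a sum of probabilities of disjoint events, and is at most~1.
\end{proof}

\begin{theorem}\label{th:regular}
Let $P$ be a finite ground program, and let $U$ be a positive feedback vertex set of $\dg(P)$, partitioned into blocks of sizes $k_1,\dots,k_r$.
Then
\[\E_\pi\reg(P^\pi)\le\prod_{c=1}^r(k_c+1).\]
For all block sizes, some program attains equality.
\end{theorem}
\begin{proof}
For $i\in U$ and $J\in\T^U$, put $g_i(J)=\widehat J(\rhs(i))$, where $\rhs(i)$ is the definition of $i$ in $P$.
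These maps are monotone by Lemma~\ref{lem:extension}.
The extension $\widehat J$ only involves rules with heads outside $U$, so it is the same for all shuffles.
By Lemma~\ref{lem:extension} again, $J\mapsto\widehat J$ is an order isomorphism from the fixed points of $g^\pi$ onto the supported partial models of $P^\pi$.
By Lemma~\ref{lem:reg}, $\reg(P^\pi)$ is at most the number of minimal fixed points of $g^\pi$.
There are $\prod_c(k_c+1)$ profiles, so Lemma~\ref{lem:chains} gives the bound.
The program of Example~\ref{ex:choice} attains it, by~\eqref{eq:cycles} with $a=2$ applied to each block.
\end{proof}

When all blocks are singletons, $G$ is trivial and Theorem~\ref{th:regular} reads $\reg(P)\le2^{|U|}$, with no tightness assumption.
Minimality is essential for the linear bound, as the corresponding result for all stable partial models shows.

\begin{proposition}\label{prop:partial}
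Under the assumptions of Theorem~\ref{th:regular}, the average number of stable partial models of $P^\pi$ is at most $\prod_c\binom{k_c+2}{2}$, and this bound is attained.
\end{proposition}
\begin{proof}
With $g$ as above, $J_{X,D}$ is a fixed point of $g^\pi$ iff $\pi$ maps $(X,D)$ to $(T(X,D),S(X,D))$.
By~\eqref{eq:orbit}, the expected number of fixed points is at most the number of orbits of pairs $X\subseteq D$, which is $\prod_c\binom{k_c+2}{2}$.
Example~\ref{ex:choice} gives equality, by~\eqref{eq:cycles} with $a=3$.
\end{proof}

\subsection{Average number of attractors}

An attractor is not determined by the smallest trap space that contains it, so the previous argument does not count attractors.
Instead, we hold the variables of $U$ fixed and release them one at a time.

For $H\subseteq V$, an \emph{$H$-attractor} of a BN is an attractor of the graph obtained from its asynchronous state transition graph by deleting all arcs that flip a variable of $H$.
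The variables of $H$ are constant on each $H$-attractor.
The $H$-attractors depend only on the functions of the variables outside $H$.

Fix these functions, a variable $v\in H$, and an $H$-attractor $R$.
Let $b$ be the value of $v$ on $R$, and let $H'=H\setminus\{v\}$.
Suppose that $v$ is given the function $h$.
If $h$ is identically $b$ on $R$, then $R$ is an $H'$-attractor, and we say that $h$ \emph{keeps} $R$.
We say that $h$ \emph{absorbs} $R$ if $R$ is contained in an $H'$-attractor on which $v$ is not constant.
In that case we denote this $H'$-attractor by $A_h$.

\begin{lemma}[Exchange property]\label{lem:exchange}
If $h$ and $h'$ both absorb $R$, then $h'$ is not constant on $A_h$.
\end{lemma}
\begin{proof}
Since $R\subseteq A_h$, we may assume that $h'$ is constant on $R$.
A function that keeps $R$ does not absorb it, so $h'=1-b$ on $R$.
For the same reason, there is $x\in R$ with $h(x)=1-b$.
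Let $x'$ be $x$ with $v$ flipped, and let $Q$ be the set of states reachable from $x'$ without flipping a variable of $H$.
This set does not depend on the function given to $v$.
The arc from $x$ to $x'$ exists under both $h$ and $h'$, so $Q\subseteq A_h\cap A_{h'}$.

The variable $v$ has value $1-b$ on $Q$.
If $h'$ were identically $1-b$ on $Q$, then $Q$ would be a closed subset of $A_{h'}$ disjoint from $R$.
This is impossible, because $A_{h'}$ is strongly connected.
So $h'$ takes the value $b$ on $Q$ and the value $1-b$ on $R$, and both sets lie in $A_h$.
\end{proof}

Thus, if many of the available functions absorb $R$, then many of them vary on the resulting attractor.
We exploit this by giving an attractor a small weight when many of the functions still held vary on it.

\begin{theorem}\label{th:attractors}
Let $f$ be a BN, and let $U$ be a positive feedback vertex set of $\ig(f)$, partitioned into blocks of sizes $k_1,\dots,k_r$.
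Then
\[\E_\pi\att(f^\pi)\le\prod_{c=1}^r(k_c+1)^2
\qquad\text{and}\qquad
\E_{\pi,\varepsilon}\att(f^{\pi,\varepsilon})\le\prod_{c=1}^r(k_c+1).\]
\end{theorem}
\begin{proof}
We first treat $f^\pi$.

\emph{The weighted count.}
For $H\subseteq U$, put $t_c=|H\cap U_c|$.
Let $R$ be a non-empty set of states on which the variables of $H$ are constant.
Let $s_c$ be the number of variables of $H\cap U_c$ that have value 1 on $R$.
Let $N_c$ be the number of $w\in H\cap U_c$ such that $f_{\pi(w)}$ is not constant on $R$.
Define
\[\omega_H(R)=\prod_c\binom{t_c}{s_c}^{-1},\qquad
\psi_H(R)=\prod_c\frac{t_c+1}{N_c+1},\qquad
Z_H=\sum_R\omega_H(R)\,\psi_H(R),\]
where the sum is over the $H$-attractors of $f^\pi$.
Clearly $Z_\emptyset=\att(f^\pi)$.

Substituting values $y\in\B^U$ for the variables of $U$ gives a BN on $V\setminus U$ with no positive cycle.
By Theorem~\ref{th:unique}, there is exactly one $U$-attractor for each $y$ (trivially so if $U=V$).
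The weights $\omega_U$ sum to 1 over the $y$ of any given profile.
Since $\psi_U\le\prod_c(k_c+1)$, we get $Z_U\le\prod_c(k_c+1)^2$.
It therefore suffices to prove that every non-empty $H\subseteq U$ contains a variable $v$ with
\begin{equation}\label{eq:step}
\E\,Z_{H\setminus\{v\}}\le\E\,Z_H.
\end{equation}

\emph{Releasing one variable.}
Choose a block $U_c$ with $t=t_c\ge1$.
Condition on the restriction of $\pi$ to $U\setminus H$, and write $\E'$ for the conditional expectation.
This restriction determines the $H$-attractors and the sets $\pi(H\cap U_d)$ for all blocks $U_d$, hence also $Z_H$.
Call the $t$ indices in $\pi(H\cap U_c)$ \emph{available}.
Fix $v\in H\cap U_c$ and put $H'=H\setminus\{v\}$.
The index $\pi(v)$ is uniform among the available ones.
Let $h=f_{\pi(v)}$.

Let $A$ be an $H'$-attractor.
If $v$ is constant on $A$, then $A$ is an $H$-attractor kept by $h$.
Otherwise, for each $b\in\B$, the set $\{x\in A:x_v=b\}$ is non-empty and closed under flips of unstable variables outside $H$.
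So $A$ contains at least two $H$-attractors, and they are absorbed by $h$.
In both cases $\omega_{H'}(A)=\omega_{H'}(R)$ for every $H$-attractor $R\subseteq A$.
Consequently,
\begin{equation}\label{eq:charge}
Z_{H'}\le\sum_{R\text{ kept by }h}\omega_{H'}(R)\,\psi_{H'}(R)
+\frac12\sum_{R\text{ absorbed by }h}\omega_{H'}(R)\,\psi_{H'}(A_h),
\end{equation}
where $R$ ranges over $H$-attractors and $A_h$ is the $H'$-attractor containing $R$.

Fix an $H$-attractor $R$, and let $b$ be the value of $v$ on $R$.
Let $n_0$, $n_1$ and $N$ be the numbers of available indices $i$ for which $f_i$ is identically 0, identically 1, and not constant on $R$.
Thus $n_0+n_1+N=t$.
Write
\[\psi_H(R)=\theta\,\frac{t+1}{N+1},\]
where $\theta$ is the product of the factors of the other blocks.

The attractor $R$ is kept with probability $n_b/t$, and then $\psi_{H'}(R)=\theta t/(N+1)$.
Let $M$ be the number of available indices $i$ such that $f_i$ absorbs $R$ when given to $v$.
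Then $R$ is absorbed with probability $M/t$.
When this happens, all these $M$ functions are non-constant on $A_h$ by Lemma~\ref{lem:exchange}, and $M-1$ of them are assigned to variables of $H'\cap U_c$.
The factors of the other blocks cannot increase, because $A_h\supseteq R$.
Hence $\psi_{H'}(A_h)\le\theta t/M$.
The conditional expectation of the contribution of $R$ to~\eqref{eq:charge} is therefore at most
\begin{equation}\label{eq:contribution}
\omega_{H'}(R)\,\theta\Bigl(\frac{n_b}{N+1}+\frac12\Bigr).
\end{equation}
This also holds when $M=0$.

\emph{Averaging over the released variable.}
The numbers $n_0,n_1,N,\theta$ do not depend on $v$.
Let $m_b$ be the number of variables of $H\cap U_c$ with value $b$ on $R$.
If $v$ is one of them, then $\omega_{H'}(R)=\omega_H(R)\,t/m_b$.
So the average of~\eqref{eq:contribution} over the $t$ choices of $v$ is at most
\[\omega_H(R)\,\theta\sum_{b\in\B}\Bigl(\frac{n_b}{N+1}+\frac12\Bigr)
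=\omega_H(R)\,\theta\Bigl(\frac{t-N}{N+1}+1\Bigr)
=\omega_H(R)\,\psi_H(R).\]
Summing over $R$ gives $\frac1t\sum_v\E'Z_{H\setminus\{v\}}\le Z_H$.
Taking expectations shows that~\eqref{eq:step} holds for some $v$.
This proves the first bound.

\emph{Signed shuffles.}
For $f^{\pi,\varepsilon}$, use the same $\psi_H$ and the weights $\omega_H=2^{-|H|}$.
Negating a function does not affect whether it is constant on a set.
Now $Z_U\le\prod_c(k_c+1)$.
Condition on both $\pi$ and $\varepsilon$ outside $H$.
Inequality~\eqref{eq:charge} holds with $h=f_{\pi(v)}\oplus\varepsilon_v$, and $R$ is kept with probability $(t-N)/(2t)$.
Let $M$ be the number of available indices $i$ such that $f_i$ or its negation absorbs $R$.
Then $R$ is absorbed with probability at most $M/t$, and Lemma~\ref{lem:exchange} again gives $\psi_{H'}(A_h)\le\theta t/M$.
The expected contribution of $R$ is at most
\[2\,\omega_H(R)\,\theta\Bigl(\frac{t-N}{2(N+1)}+\frac12\Bigr)=\omega_H(R)\,\psi_H(R).\]
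So~\eqref{eq:step} holds for every $v\in H$, and the second bound follows.
\end{proof}

The authors of~\cite{TBSF24} suggested looking for bounds that use cycles of both signs, and the proof provides one.
Negative cycles outside $U$ can sustain oscillations while $U$ is held, and this lowers $Z_U$.
Suppose that for some $\alpha>0$, on every $U$-attractor, at least $\alpha k_c$ of the functions of each block $U_c$ are non-constant.
Then $\psi_U\le\alpha^{-r}$, so $\E_{\pi,\varepsilon}\att(f^{\pi,\varepsilon})\le\alpha^{-r}$, whatever the size of $U$.

\subsection{A superlinear average for attractors}

In view of Lemma~\ref{lem:reg}, one could hope that the bound of Theorem~\ref{th:regular} also holds for attractors.
It does not.
We use the well-known dynamics of an isolated cycle of copy and negation functions (see, e.g.,~\cite{GD05}).
A positive cycle has two attractors, which are fixed points.
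A negative cycle has one attractor, and each of its states has exactly one unstable variable.

\begin{theorem}\label{th:lower}
There are BNs $f$ on $k$ variables, for every even $k$, such that $\E_\pi\att(f^\pi)=\Omega(k^{5/4}/\log k)$, where $\pi$ is a uniform permutation of all variables.
\end{theorem}
\begin{proof}
Let $k=2m$, $V=\{1,\dots,k\}$ and $W=\lceil2\log_2k\rceil$.
For $\delta\in\B^m$ and $1\le i\le m$, put
\[f_i(x)=x_{2i-1}\oplus x_{2i}\oplus\delta_i.\]
Let $\rho(x)$ be the multiple of $2W+1$ nearest to the integer $\sum_{v\in V}x_v-\sum_{i\le m}f_i(x)$.
Put $f_{m+i}(x)=1$ iff $\rho(x)\ge i$.
We prove the bound on average over a uniform $\delta$, so that it holds for some $\delta$.

Fix $\pi$.
Define $\sigma\colon V\to V$ by $\sigma(w)=\pi^{-1}(\lceil w/2\rceil)$, and let $z$ be the number of cycles of this map.
Let $s\in\{0,\dots,m\}$ be a multiple of $2W+1$.
Let $f^{[s]}$ be the BN obtained from $f^\pi$ by replacing $\rho(x)$ by the constant $s$.
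The arcs of $\ig(f^{[s]})$ go from $w$ to $\sigma(w)$, so no arc leaves a cycle.
The variables outside the cycles therefore have the same constant values on all attractors of $f^{[s]}$.
Substituting these values leaves $z$ isolated cycles of copy and negation functions.
Changing $\delta_{\pi(v)}$ for a variable $v$ on a cycle changes the sign of this cycle and of no other.
So the signs are independent and uniform, and $\E_\delta\att(f^{[s]})=(3/2)^z$.

Suppose that $z\le W$, and let $x$ belong to an attractor of $f^{[s]}$.
Exactly $s$ of the variables $v$ with $\pi(v)>m$ have value 1 in $x$.
All but at most $z$ of the other variables satisfy $x_v=f_{\pi(v)}(x)$.
Hence $\rho(x)=s$.
Thus $f^\pi$ and $f^{[s]}$ agree on this attractor, which is therefore an attractor of $f^\pi$.
Different values of $s$ give different attractors, and there are at least $m/(2W+1)$ such values.
It follows that
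\begin{equation}\label{eq:lower}
\E_{\pi,\delta}\att(f^\pi)\ge\frac{m}{2W+1}\,\E_\pi\bigl[(3/2)^z\,\mathbf 1_{z\le W}\bigr].
\end{equation}

It remains to estimate the right-hand side.
Let $\Lambda$ be the set of points on the cycles of $\sigma$.
It has at most $m$ elements.
If $\tau$ is a permutation of $\Lambda$, extended by the identity, then replacing $\pi$ by $\pi\tau$ replaces $\sigma$ by $\tau^{-1}\sigma$ and preserves $\Lambda$.
So, given $\Lambda$, the restriction of $\sigma$ to $\Lambda$ is a uniform permutation.
A uniform permutation of at least $L$ points has on average one point on cycles of length $L$.
Hence $\Pr[|\Lambda|\ge L]$ equals the expected number of points on cycles of $\sigma$ of length $L$.

Such a point corresponds to a sequence of $L$ variables, taken from distinct pairs $\{2i-1,2i\}$, that $\sigma$ permutes cyclically.
Each candidate sequence prescribes $L$ values of $\pi$.
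For $L=\lfloor\sqrt m\rfloor$ we obtain
\[\Pr[|\Lambda|\ge L]=\prod_{j=0}^{L-1}\frac{2m-2j}{2m-j}\ge1-\sum_{j=0}^{L-1}\frac jm\ge\frac12.\]
By~\eqref{eq:cycles}, $\E(3/2)^z\ge\frac12m^{1/4}$, while
\[\E\bigl[(3/2)^z\mathbf 1_{z>W}\bigr]\le2^{-W}\,\E\,3^z\le k^{-2}\binom{m+2}{2}\le1.\]
So the right-hand side of~\eqref{eq:lower} is at least $\frac{m}{2W+1}\bigl(\frac12m^{1/4}-1\bigr)$, as required.
\end{proof}

\subsection{Random programs and Kauffman networks}

We now take $U=V$ with a single block, so that no graphical assumption is needed.

\begin{corollary}\label{cor:programs}
Let $P$ be a random program over a fixed set of $n$ atoms, such that $P^\pi$ has the same distribution as $P$ for every permutation $\pi$.
Then $\E\reg(P)\le n+1$.
\end{corollary}
\begin{proof}
For an independent uniform $\pi$, we have $\E\reg(P)=\E\,\E_\pi\reg(P^\pi)$.
Apply Theorem~\ref{th:regular}.
\end{proof}

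The assumption holds when the bodies are produced by any process and each body then receives an independent uniform head.
It also holds when the rules are included independently, with probabilities that depend only on their bodies.

\begin{corollary}\label{cor:iid}
Let $f$ be a BN whose $n$ functions are drawn independently from an arbitrary distribution $\nu$ on the functions $\B^n\to\B$.
\begin{enumerate}
\item The expected number of minimal trap spaces of $f$ is at most $n+1$, and $\E\att(f)\le(n+1)^2$.
\item If $\nu$ is invariant under negating the output, or under negating each input variable, then $\E\att(f)\le n+1$.
\end{enumerate}
\end{corollary}
\begin{proof}
The BNs $f^\pi$ and $f$ have the same distribution, so Theorem~\ref{th:attractors} gives $\E\att(f)\le(n+1)^2$.
Let $g_i(J)$ be the value of $f_i$ on $\gamma(J)$ if it is constant there, and $\vu$ otherwise.
These maps are monotone, and $\gamma(J)$ is a trap space of $f^\pi$ iff $g^\pi(J)\le_s J$.
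So the minimal trap spaces of $f^\pi$ correspond to the minimal fixed points of $g^\pi$, and Lemma~\ref{lem:chains} completes the first item.

If $\nu$ is invariant under negating the output, then $f^{\pi,\varepsilon}$ has the same distribution as $f$, and Theorem~\ref{th:attractors} applies.
Suppose instead that $\nu$ is invariant under negating inputs.
For an independent uniform $\varepsilon$, put $f'_v(x)=f_v(x\oplus\varepsilon)\oplus\varepsilon_v$.
The map $x\mapsto x\oplus\varepsilon$ is an isomorphism between $\astg(f')$ and $\astg(f)$.
Given $\varepsilon$, the functions $x\mapsto f_v(x\oplus\varepsilon)$ are independent with distribution $\nu$.
So $f'$ has the same distribution as $f^{\pi,\varepsilon}$, and $\E\att(f)=\E\att(f')\le n+1$.
\end{proof}

In a \emph{Kauffman network} with connectivity $K$ and bias $p$, each variable independently chooses $K$ distinct inputs uniformly among all $n$ variables, itself included.
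It also chooses a truth table whose entries are independently 1 with probability $p$.
The network is called frozen, critical or chaotic when $2Kp(1-p)$ is less than, equal to, or greater than~1.

\begin{corollary}\label{cor:kauffman}
For all $n$, $K\le n$ and $p\in[0,1]$, a Kauffman network has at most $n+1$ asynchronous attractors in expectation.
If self-inputs are forbidden and $K$ is fixed, the expectation is at most $(e^K+o(1))\,n$.
\end{corollary}
\begin{proof}
Negating an input permutes the entries of a truth table, so the second item of Corollary~\ref{cor:iid} applies.
Forbidding self-inputs amounts to conditioning on an event of probability $(1-K/n)^n$, which tends to $e^{-K}$.
\end{proof}

The update scheme matters here.
Under synchronous update no polynomial bound holds, already for $K=2$ and $p=1/2$~\cite{ST03}.

\section{Conclusion and perspectives}\label{sec:conclusion}

A positive feedback vertex set of size $k$ allows exponentially many regular models or attractors only for rare assignments of its definitions to its atoms.
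Averaged over all assignments, a finite ground program has at most $k+1$ regular models, and a BN has at most $(k+1)^2$ asynchronous attractors.
The first bound is exact, and its block version interpolates between $k+1$ and the worst-case bound $2^k$.
The second gives a polynomial bound for all networks with independent and identically distributed functions, and its signed version gives a linear bound for Kauffman networks.

We have not determined the optimal exponents for attractors.
For one block, the exponent lies between $5/4$ and $2$ for shuffles.
For signed shuffles it lies between $1/2$ and $1$, since the BN $f_v(x)=x_v$ has an average of at least $\sqrt{k+1}$ by~\eqref{eq:cycles}.
The general bounds also need not be sharp for a particular ensemble.
We conjecture that for fixed $K\ge3$ and $p=1/2$, the expected number of asynchronous attractors of a Kauffman network is bounded independently of $n$.

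\begin{thebibliography}{99}

\bibitem{Aracena08}
J.~Aracena.
Maximum number of fixed points in regulatory Boolean networks.
\emph{Bulletin of Mathematical Biology} 70(5):1398--1409, 2008.

\bibitem{ARS17}
J.~Aracena, A.~Richard and L.~Salinas.
Number of fixed points and disjoint cycles in monotone Boolean networks.
\emph{SIAM Journal on Discrete Mathematics} 31(3), 2017. arXiv:1602.03109.

\bibitem{GD05}
F.~Greil and B.~Drossel.
Dynamics of critical Kauffman networks under asynchronous stochastic update.
\emph{Physical Review Letters} 95:048701, 2005. arXiv:cond-mat/0501081.

\bibitem{Kauffman69}
S.~A.~Kauffman.
Metabolic stability and epigenesis in randomly constructed genetic nets.
\emph{Journal of Theoretical Biology} 22:437--467, 1969.

\bibitem{Lubell66}
D.~Lubell.
A short proof of Sperner's lemma.
\emph{Journal of Combinatorial Theory} 1:299, 1966.

\bibitem{MTBD26}
S.~Marcus, A.~M.~Turner, G.~Bunin and B.~Derrida.
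Fixed points of Boolean networks with sparse connections.
arXiv:2603.01008, 2026.

\bibitem{Prz90}
T.~C.~Przymusinski.
The well-founded semantics coincides with the three-valued stable semantics.
\emph{Fundamenta Informaticae} 13(4):445--463, 1990.

\bibitem{Richard09}
A.~Richard.
Positive circuits and maximal number of fixed points in discrete dynamical systems.
\emph{Discrete Applied Mathematics} 157(15):3281--3288, 2009.

\bibitem{RC07}
A.~Richard and J.-P.~Comet.
Necessary conditions for multistationarity in discrete dynamical systems.
\emph{Discrete Applied Mathematics} 155(18):2403--2413, 2007.

\bibitem{Rozum21}
J.~C.~Rozum, J.~G\'omez Tejeda Za\~nudo, X.~Gan, D.~Deritei and R.~Albert.
Parity and time reversal elucidate both decision-making in empirical models and attractor scaling in critical Boolean networks.
\emph{Science Advances} 7(29), 2021. arXiv:2009.05526.

\bibitem{ST03}
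B.~Samuelsson and C.~Troein.
Superpolynomial growth in the number of attractors in Kauffman networks.
\emph{Physical Review Letters} 90:098701, 2003.

\bibitem{TBSF24}
V.-G.~Trinh, B.~Benhamou, S.~Soliman and F.~Fages.
Graphical conditions for the existence, unicity and number of regular models.
\emph{Proceedings of ICLP 2024}, EPTCS. arXiv:2502.09220.

\bibitem{TBSF25}
V.-G.~Trinh, B.~Benhamou, S.~Soliman and F.~Fages.
On the Boolean network theory of Datalog$^\neg$.
arXiv:2504.15417, 2025.

\bibitem{TPRPA25}
V.-G.~Trinh, S.~Pastva, J.~Rozum, K.~H.~Park and R.~Albert.
On the number of asynchronous attractors in AND-NOT Boolean networks.
arXiv:2503.19147, 2025.

\bibitem{TSFB26}
V.-G.~Trinh, S.~Soliman, F.~Fages and B.~Benhamou.
On the trap space semantics of normal logic programs.
arXiv:2601.03842, 2026.

\bibitem{WWM15}
K.~Wang, L.~Wen and K.~Mu.
Random logic programs: linear model.
\emph{Theory and Practice of Logic Programming} 15(6), 2015. arXiv:1406.6102.

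\bibitem{YY94}
J.-H.~You and L.-Y.~Yuan.
A three-valued semantics for deductive databases and logic programs.
\emph{Journal of Computer and System Sciences} 49(2):334--361, 1994.

\end{thebibliography}
\end{document}
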